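# Estimation Bounds for Slow Subspace-Learning without Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Maurer's bound on the estimation error of slow subspace-learning from a β-mixing process. Conditioned on failure of the bound, the contribution of each observation splits into three terms. Two are controlled by telescoping sums, the third by the definition of the mixing coefficient. The proof needs no blocks, no reduction to independent variables and no concentration inequality, and the resulting bound is somewhat stronger than the original.

## 1 Introduction

Generalization bounds for mixing processes are commonly proved in two stages: first for independent variables, and then for the process, which is cut into nearly independent blocks ([13], [7], [8]). For the main estimate of Maurer [7] both stages can be replaced by one short computation.

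Let $X=(X_t)_{t\in\mathbb Z}$ be a strictly stationary process in a real separable Hilbert space $H$, with $\|X_t\|\le 1/2$, velocity $\dot X_t=X_t-X_{t-1}$ and mixing coefficients $\beta=\beta_X$ (see section 2.1). Write $\mathcal P_d$ for the set of orthogonal projections of rank $d\ge1$, and fix $\alpha\in[0,1]$. A learner looks for $P\in\mathcal P_d$ with a large value of

$$L(P)=\mathbb E\left[\alpha\|PX_0\|^2-(1-\alpha)\|P\dot X_0\|^2\right],$$

but can only evaluate

$$\hat L(P)=\frac1m\sum_{t=1}^m\left(\alpha\|PX_t\|^2-(1-\alpha)\|P\dot X_t\|^2\right).$$

**Estimation.** We will prove the following.

**Theorem 1.** *For all $m,\tau\in\mathbb N$ and $\delta\in(0,1]$, with probability greater than $1-\delta$,*

$$\sup_{P\in\mathcal P_d}\left|\hat L(P)-L(P)\right|\le 2\sqrt{\frac{\tau+1}{m}}\left(\sqrt d+\sqrt{\ln\frac1\delta}\right)+\frac{2\beta(\tau)}{\delta}.\tag{1}$$

This contains the main theorem of [7] and its asymptotic companion (Theorems 2 and 3 there), which we state together.

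**Theorem 2 (Maurer).** *1. Let $\delta\in(0,1]$, $\tau<m/2$, $l=\lfloor m/(2\tau)\rfloor$ and $\beta(\tau)<\delta/(2l)$. Whenever the logarithm below is defined, with probability greater than $1-\delta$,*

$$\sup_{P\in\mathcal P_d}\left|\hat L(P)-L(P)\right|\le\frac4{\sqrt l}\left(\sqrt d+\sqrt{\frac12\ln\frac1{\delta/2-l\beta(\tau-1)}}\right).\tag{2}$$

*2. If $\beta(\tau)\to0$, the supremum tends to zero in probability as $m\to\infty$.*

Both theorems are proved in section 3. In these bounds $\sqrt d$ is added to the confidence term. A tail bound for the Hilbert-Schmidt norm of the error would multiply the two, and so would not give (2).

**Method.** Suppose the bound fails with probability at least $\delta$, and watch the observations arrive. We keep track of two things: the current probability of failure, and the current best guess at the projection responsible for it. Under the law conditioned on failure, an observation can correlate with that projection for three reasons:

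- The guess has moved during the last $\tau$ steps. This increases its mean squared norm, which never exceeds $d$.
- The probability has moved during the last $\tau$ steps. This increases an entropy, which never exceeds $\ln(1/\delta)$.
- The observation depends on what was known $\tau$ steps ago. This is measured by $\beta$.

These give the three terms of (1).

**Earlier work.** The proof in [7] treats the iid case by a variance computation and McDiarmid's inequality, following [11]. It then forms alternating blocks as in Yu [13], compares their joint law with a product measure, takes a union bound over the two families of blocks and estimates a remainder. Consistency requires a further lemma on the choice of block lengths. Blocking is still used for Hilbert-space-valued processes, for example in [14, Appendix C], together with Berbee's coupling and Pinelis' inequality.

A second route to bounds of this kind goes through online learning. Rakhlin and Sridharan [10] derive martingale tail bounds from regret bounds, and Agarwal and Duchi [2] and Abélès, Clerico and Neu [1] use regret bounds for mixing data. This route needs an online algorithm, a regret bound with a tuned step size, a decomposition into $\tau$ interleaved martingales and the Azuma-Hoeffding inequality. The comparison of times $t$ and $t-\tau$, and the additive mixing term it produces, already appear in [2] and [1].

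Our proof dispenses with the constructions of both routes. Its analytic input is the Cauchy-Schwarz inequality and $\ln x\le x-1$. The individual ideas are known. Conditioning on an event and accounting for its entropy is Marton's method [5], [6]. Bounding the variation of a martingale by a telescoping sum is familiar from repeated games, with squares in Aumann and Maschler [3] and with entropy in Neyman [9]. For iid data, Lugosi and Neu [4] work with the law of a learner's output given an initial segment of the sample. What we contribute is the decomposition (8), which handles the supremum, the confidence and the dependence at once.

## 2 Preliminaries

### 2.1 Mixing coefficients and elementary inequalities

Let $Y$ be a strictly stationary process and $Y'$ an independent copy of it. Write $Y_{\le s}=(Y_t)_{t\le s}$, and similarly $Y_{\ge s}$.

**Definition 1.** *For $\tau\in\mathbb N$ let*

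$$\beta_Y(\tau)=\sup_C\left|\Pr\{(Y_{\le0},Y_{\ge\tau})\in C\}-\Pr\{(Y_{\le0},Y'_{\ge\tau})\in C\}\right|,$$

*where $C$ ranges over the product σ-algebra.*

This is the coefficient used in [7]. If $X_t=\phi(S_t)$ for an underlying state process $S$, as it is there, then $\beta_X\le\beta_S$, so our bounds also hold with $\beta_S$.

Suppose that $g(Y_{\le s},Y_{s+\tau})$ and $g(Y_{\le s},Y'_{s+\tau})$ take values in $[-M,M]$. Their probabilities of exceeding any $r$ differ by at most $\beta_Y(\tau)$, and integration over $r\in[-M,M]$ gives

$$\mathbb E\,g(Y_{\le s},Y_{s+\tau})\le\mathbb E\,g(Y_{\le s},Y'_{s+\tau})+2M\beta_Y(\tau).\tag{3}$$

For a nondecreasing sequence $(u_t)_{t\in\mathbb Z}$ in $[0,M]$, Cauchy-Schwarz and telescoping give

$$\frac1m\sum_{t=1}^m\sqrt{u_t-u_{t-\tau}}\le\Bigg(\frac1m\sum_{j=0}^{\tau-1}(u_{m-j}-u_{-j})\Bigg)^{1/2}\le\sqrt{\frac{\tau M}m}.\tag{4}$$

We also use a classical weak form of Pinsker's inequality (see [12, section 2.4]).

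**Lemma 1.** *Let $f,g\ge0$ be random variables of mean one, with $g>0$ almost surely on $\{f>0\}$. Then $(\mathbb E|f-g|)^2\le4\,\mathbb E[f\ln(f/g)]$, the integrand being zero where $f=0$.*

*Proof.* From $\ln x\le x-1$ at $x=\sqrt{g/f}$ we get $2(f-\sqrt{fg})\le f\ln(f/g)$. Hence

$$(\mathbb E|f-g|)^2\le\mathbb E\big(\sqrt f+\sqrt g\big)^2\,\mathbb E\big(\sqrt f-\sqrt g\big)^2\le4\big(2-2\,\mathbb E\sqrt{fg}\big)\le4\,\mathbb E[f\ln(f/g)].\quad\square$$

### 2.2 Hilbert-Schmidt operators

The symmetric Hilbert-Schmidt operators on $H$ form a separable Hilbert space $H_2$ under $\langle A,A'\rangle_2=\operatorname{tr}(AA')$. Put $Q_xz=\langle z,x\rangle x$. Since $\langle A,Q_x\rangle_2=\langle Ax,x\rangle$, and $\operatorname{tr}P=d$ for $P\in\mathcal P_d$, we have

$$\|Q_x\|_2=\|x\|^2,\qquad\langle P,Q_x\rangle_2=\|Px\|^2,\qquad\|P\|_2=\sqrt d.\tag{5}$$

## 3 Generalization

As in [7], the estimate is proved for vectors and then applied to operators. For nonempty bounded subsets $V,W$ of a real separable Hilbert space write

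$$\|V\|=\sup_{v\in V}\|v\|,\qquad\|W\|=\sup_{w\in W}\|w\|,\qquad c=\sup_{v\in V,\,w\in W}|\langle w,v\rangle|.$$

**Theorem 3.** *Let $Y$ be a strictly stationary process with mean zero and values in $V$, and put $\bar Y=\frac1m\sum_{t=1}^mY_t$. For all $m,\tau\in\mathbb N$ and $\delta\in(0,1]$, with probability greater than $1-\delta$,*

$$\sup_{w\in W}|\langle w,\bar Y\rangle|\le\sqrt{\frac\tau m}\left(\|V\|\|W\|+2c\sqrt{\ln\frac1\delta}\right)+\frac{2c\,\beta_Y(\tau)}\delta.\tag{6}$$

*Proof.* Passing to $W\cup(-W)$, we may drop the absolute value. Let $\epsilon$ be the right side of (6) and $B$ the event that (6) fails, and suppose that $\Pr(B)\ge\delta$. Fix a dense sequence in $W$, and on $B$ let $w$ be its first member with $\langle w,\bar Y\rangle>\epsilon$. Let $\nu=\Pr(\,\cdot\mid B)$ and $\mathcal F_t=\sigma(Y_{\le t})$, and define

$$f_t=\frac{\Pr(B\mid\mathcal F_t)}{\Pr(B)},\qquad w_t=\mathbb E_\nu[w\mid\mathcal F_t].$$

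Then $f_t$ is the density of $\nu$ on $\mathcal F_t$, that is, $\mathbb E_\nu Z=\mathbb E[f_tZ]$ for $\mathcal F_t$-measurable $Z$. We choose versions with $f_t\in[0,1/\delta]$ and with $w_t$ in the closed convex hull of $W$, so that $|\langle w_t,v\rangle|\le c$ for all $v\in V$. Put

$$a_t=\mathbb E_\nu\|w_t\|^2\in\left[0,\|W\|^2\right],\qquad h_t=\mathbb E_\nu\ln f_t\in\left[0,\ln(1/\delta)\right],$$

where $h_t\ge0$ because $f_t\ln f_t\ge f_t-1$. For $s\le t$ we have

$$\mathbb E_\nu\|w_t-w_s\|^2=a_t-a_s,\qquad(\mathbb E|f_t-f_s|)^2\le4(h_t-h_s).\tag{7}$$

The first relation holds because $\mathbb E_\nu\langle w_t,w_s\rangle=a_s$. The second is Lemma 1, which applies because $\mathbb E[f_t1_{f_s=0}]=\mathbb E[f_s1_{f_s=0}]=0$. In particular $(a_t)$ and $(h_t)$ are nondecreasing.

Now take $s=t-\tau$. Since $Y_t$ is $\mathcal F_t$-measurable, $\mathbb E_\nu\langle w,Y_t\rangle=\mathbb E_\nu\langle w_t,Y_t\rangle$, and therefore

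$$\mathbb E_\nu\langle w,Y_t\rangle=\mathbb E_\nu\langle w_t-w_s,Y_t\rangle+\mathbb E\big[(f_t-f_s)\langle w_s,Y_t\rangle\big]+\mathbb E\langle f_sw_s,Y_t\rangle.\tag{8}$$

We bound the first two terms by (7). In the third, $f_sw_s$ is a function of $Y_{\le s}$ and $\mathbb E\langle f_sw_s,Y'_t\rangle=0$, so (3) applies with $M=c/\delta$. Thus

$$\mathbb E_\nu\langle w,Y_t\rangle\le\|V\|\sqrt{a_t-a_{t-\tau}}+2c\sqrt{h_t-h_{t-\tau}}+\frac{2c\,\beta_Y(\tau)}\delta.$$

Averaging over $t=1,\dots,m$ and using (4), we obtain $\mathbb E_\nu\langle w,\bar Y\rangle\le\epsilon$. This is impossible, because $\langle w,\bar Y\rangle>\epsilon$ on $B$. $\square$

The results of the introduction follow by substitution.

*Proof (of Theorem 1).* In $H_2$ put

$$A_t=\alpha Q_{X_t}-(1-\alpha)Q_{\dot X_t},\qquad Y_t=A_t-\mathbb EA_0,\qquad W=\mathcal P_d,$$

and let $V$ be the set of values of the $Y_t$. By (5), $\langle P,\bar Y\rangle_2=\hat L(P)-L(P)$ and $\|W\|=\sqrt d$. Since $X_t$ and $\dot X_t$ have norm at most one, $\|A_t\|_2\le1$ and $\langle P,A_t\rangle_2\in[\alpha-1,\alpha]$. This interval has length one, so $\|V\|\le2$ and $c\le1$. Finally, $Y_{\le0}$ is a function of $X_{\le0}$ and $Y_{\ge\tau+1}$ is a function of $X_{\ge\tau}$, so $\beta_Y(\tau+1)\le\beta(\tau)$. Apply Theorem 3 with $\tau+1$ in place of $\tau$. $\square$

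*Proof (of Theorem 2).* 1. The hypotheses give $(\tau+1)/m\le2\tau/m\le1/l$ and $2\beta(\tau)/\delta<1/l\le\sqrt{d/l}$. So the right side of (1) is at most

$$\frac1{\sqrt l}\left(3\sqrt d+2\sqrt{\ln\frac1\delta}\right),$$

which is smaller than the right side of (2).

2. Given $\epsilon>0$ and $\delta\in(0,1]$, fix $\tau$ with $2\beta(\tau)/\delta<\epsilon$. The right side of (1) is then below $\epsilon$ for all large $m$. $\square$

The general vector-valued result [7, Theorem 4] is recovered in the same way, with its constants. If $l=\lfloor m/(2\tau)\rfloor\ge1$ and $\beta_Y(\tau)<\delta/(2l)$, then $\tau/m\le1/(2l)$, and the last term of (6) is at most $c/l\le\|V\|\|W\|/\sqrt l$. The right side of (6) is therefore at most

$$\frac2{\sqrt l}\left(\|V\|\|W\|+c\sqrt{\frac12\ln\frac1\delta}\right).$$

This is the bound of [7], with $\delta$ in place of the smaller $\delta/2-l\beta_Y(\tau)$. Convergence in probability follows as in part 2 above.

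## 4 Conclusion

The estimation bounds of [7] follow from the identity (8) and two telescoping sums. The argument also removes the requirement that $l\beta(\tau)$ be small, which matters when mixing is slow. If $\beta(\tau)$ is of order $\tau^{-r}$ and $d$ and $\delta$ are fixed, the best choice of $\tau$ gives the rate $m^{-r/(2r+2)}$ in (2) and the rate $m^{-r/(2r+1)}$ in (1).
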